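# Minimax-Optimal Reductions for Risk-Sensitive Reinforcement Learning with Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online RL with a static optimized certainty equivalent (OCE) objective in rich-observation MDPs. Wang, Liang, Kallus and Sun (2024) reduce this problem to risk-neutral RL in an augmented MDP. Their regret bound for exogenous block MDPs requires the return to lie in a finite set $\mathcal B$, and it grows as $\sqrt{|\mathcal B|}$. We remove both the assumption and the factor. With a Bellman-complete class of $N$ functions per step, our algorithm has regret $\widetilde O(L_uH\sqrt{\mathsf{Cov}\,K\log N})$ for real-valued rewards. Here $\mathsf{Cov}$ is the coverability of the *original* MDP and $L_u$ is an explicit constant of the utility. For every utility and large $K$, we prove a lower bound that matches in all five parameters up to logarithms. In particular, the $\tau^{-1/2}$ dependence known for tabular CVaR is impossible in exogenous block MDPs. Finally, for oracles with second-order regret, we sharpen the reduction for every OCE to a constant $\sigma_u\le\sqrt{L_u}$, which is unavoidable already in two-armed bandits.

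## 1 Introduction

The expected return says little about rare bad outcomes. Risk-sensitive RL therefore scores a policy $\pi$ by a risk measure of its return $Z(\pi)=\sum_{h=1}^Hr_h$. We consider the optimized certainty equivalent with utility $u$ (Ben-Tal and Teboulle, 2007),
$$\mathrm{OCE}_u(\pi)=\max_{b\in\mathbb R}\{b+\mathbb E[u(Z(\pi)-b)]\}.$$
Conditional value-at-risk (CVaR) at level $\tau$ corresponds to $u(t)=\min(t,0)/\tau$, and entropic risk to $u(t)=(1-e^{-\gamma t})/\gamma$.

Wang et al. (2024) append a scalar budget to the state and run an optimistic risk-neutral oracle in the resulting augmented MDP (AugMDP). Their main reduction (Theorem 3.2) bounds the OCE regret by the oracle's regret times $V_u^{\max}=\max_{|c|\le1}|u(c)|$. With GOLF (Jin et al., 2021) as the oracle, their Theorem 3.6 gives
$$\widetilde O\Big(V_u^{\max}H\sqrt{|\mathcal B|\,|\mathcal Z^{\rm en}|\,|\mathcal A|\,K\log(|\mathcal F|/\delta)}\Big)\tag{1}$$
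in exogenous block MDPs (Ex-BMDPs). Here $\mathcal Z^{\rm en}$ is the endogenous state space and $\mathcal B$ is the set of possible returns.

This bound is vacuous for continuous rewards. Even two-valued rewards $r_h\in\{0,2^{-h}\}$ can give $|\mathcal B|=2^H$. It also leaves open whether $V_u^{\max}$ is the right price for risk sensitivity, since tabular CVaR needs only its square root.

We address both issues. Our contributions are:

1. An optimistic oracle that removes $\mathcal B$ from (1) under the same completeness assumption. It applies to every coverable MDP and tolerates approximate completeness. (Section 3)
2. A lower bound showing that this oracle is minimax-optimal under coverability, up to logarithms. For Ex-BMDPs it is optimal up to a further $\sqrt H$. (Section 4)
3. A reduction for second-order oracles with the optimal utility constant, for every OCE and every return distribution. (Section 5)

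### 1.1 Related Works

**Static risk with function approximation.** The closest result is (1), which combines the AugMDP of Bäuerle and Ott (2011) with the coverability analysis of Xie et al. (2023). Zhao et al. (2024) prove model-based PAC bounds for CVaR in low-rank MDPs. Chen et al. (2024) obtain $\sqrt K$ regret for Lipschitz risk measures, using a model class or a distributionally complete class. We need only a class of $Q$-functions, and we do not model the exogenous process. H. Wang et al. (2026) study offline OCE RL in tabular and linear MDPs.

**Dependence on the risk measure.** Wang et al. (2023) prove a $\sqrt{SAK/\tau}$ lower bound for tabular CVaR and match it when return densities are bounded below. Wang et al. (2024, Theorem D.12) extend the upper bound to second-order oracles. Chen (2026) removes the density condition from both results by a self-bounding argument specific to CVaR. Section 5 follows that strategy, with a new variance inequality that holds for all utilities.

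**Borrowed techniques.** Reusing a transition at other budgets resembles hindsight relabeling (Andrychowicz et al., 2017) and has been used empirically with augmented states (Pires et al., 2025). Chen et al. (2024) regress a distribution function at its most uncertain threshold. Comparing two hypotheses where they disagree is the idea behind Scheffé tournaments (Devroye and Lugosi, 2001). Our lower bounds use the change of measure of Auer et al. (2002), and trees and waiting states as in Domingues et al. (2021).

## 2 Preliminaries

The MDP has horizon $H$, a fixed initial state $s_1$ and a finite action set $\mathcal A$. Its state space $\mathcal S$ may depend on the step, and we take it to be countable to avoid measurability issues. Transitions and reward distributions are unknown. Rewards are nonnegative, and $Z(\pi)\in[0,1]$ almost surely for every history-dependent policy $\pi$. In round $k$ the learner executes a policy $\pi^k$, and
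$$\mathrm{Reg}_{\rm OCE}(K)=\sum_{k=1}^K\big(\mathrm{OCE}_u^\star-\mathrm{OCE}_u(\pi^k)\big),\qquad \mathrm{OCE}_u^\star=\sup_\pi\mathrm{OCE}_u(\pi).$$

Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$. The **coverability** of the MDP is
$$\mathsf{Cov}=\max_h\sum_{s,a}\sup_\pi d_h^\pi(s,a).$$
This agrees with the definition through density ratios (Xie et al., 2023, Lemma 3). The supremum is the same over Markov and history-dependent policies, because maximizing a visitation probability is a risk-neutral problem.

The utility $u$ is concave and nondecreasing, with $u(0)=0$ and $u(t)\le t$. It is finite and continuous on $[-1,\infty)$. These are the usual OCE conditions together with $V_u^{\max}<\infty$. They imply that $V_u^{\max}=-u(-1)$ and that the maximum defining the OCE is attained in $[0,1]$.

### 2.1 Two Constants of the Utility

Define
$$\bar b=\min\{b\in[0,1]:u(1-b)=1-b\},\qquad L_u=u(1-\bar b)-u(-\bar b).$$
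Then $1\le L_u\le V_u^{\max}$ and $|u|\le L_u$ on $[-\bar b,1]$. If $u(t)<t$ for all $t>0$, then $\bar b=1$ and $L_u=V_u^{\max}$.

Budgets above $\bar b$ are never needed. For $b\in[\bar b,1]$ and $z\in[0,1]$, concavity gives
$$u(z-\bar b)-u(z-b)\ge u(1-\bar b)-u(1-b)=b-\bar b.\tag{2}$$

Let $\varphi_u(p)$ be the OCE of a return that equals $0$ with probability $p$ and $1$ otherwise. It is a maximum of nonincreasing affine functions of $p$, so it is convex and nonincreasing. Let $-\lambda_u(p)$ be its left derivative, and set
$$\sigma_u=\sup_{0<p\le1}\sqrt p\,\lambda_u(p).$$

**Lemma 2.1.** *We have $\lambda_u(p)\uparrow L_u$ as $p\downarrow0$, and $\frac12\le\sigma_u\le\sqrt{L_u}$.*

*Proof.* Write $\varphi_u(p)=\max_b\{b+u(1-b)-p[u(1-b)-u(-b)]\}$. Any maximizer $b$ gives a supporting line, so
$$\lambda_u(p)\ge u(1-b)-u(-b).\tag{3}$$
By (2) we may maximize over $[0,\bar b]$. There the bracket is at most $L_u$, so $\lambda_u\le L_u$. At $p=0$ the only maximizer in this interval is $\bar b$. The maximizers therefore tend to $\bar b$ as $p\downarrow0$, and (3) gives the limit.

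Next, $1=\int_0^1\lambda_u\le\int_0^1\sigma_up^{-1/2}dp=2\sigma_u$. Since $\lambda_u$ is nonincreasing, also $p\lambda_u(p)\le1$, and hence $p\lambda_u(p)^2\le L_u$. ∎

| Risk measure | $\varphi_u(p)$ | $L_u$ | $\sigma_u$ |
|---|---|---|---|
| Mean | $1-p$ | $1$ | $1$ |
| $\mathrm{CVaR}_\tau$ | $(1-p/\tau)_+$ | $1/\tau$ | $1/\sqrt\tau$ |
| Entropic, $\gamma\ge\log2$ | $1-\frac1\gamma\log(1+(e^\gamma-1)p)$ | $\frac{e^\gamma-1}{\gamma}$ | $\frac{\sqrt{e^\gamma-1}}{2\gamma}$ |
| $\kappa\,\mathbb E+(1-\kappa)\mathrm{CVaR}_\tau$ | $\kappa(1-p)+(1-\kappa)(1-p/\tau)_+$ | $\kappa+\frac{1-\kappa}\tau$ | $\max\{\kappa,\ \kappa\sqrt\tau+\frac{1-\kappa}{\sqrt\tau}\}$ |

### 2.2 Augmented MDP for OCE

The AugMDP has states $(s_h,b_h)$. The learner chooses $b_1\in[0,1]$, the budget evolves as $b_{h+1}=b_h-r_h$, and the only payoff is $u(-b_{H+1})=u(Z-b_1)$.

For $f_h:\mathcal S\times[-1,1]\times\mathcal A\to\mathbb R$, write $V_h^f(s,b)=\max_af_h(s,b,a)$, and fix $f_{H+1}(s,b,a)=u(-b)$. The Bellman operator is
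$$\mathcal T_hf_{h+1}(s,b,a)=\mathbb E\big[V_{h+1}^f(s_{h+1},b-r_h)\mid s_h=s,\ a_h=a\big].$$
A budget below $-1$ never occurs in an episode, and in this formula it is read as $-1$.

Let $Q^\star$ and $V^\star$ be the optimal value functions. Exchanging the maximizations over $\pi$ and $b$, as in Wang et al. (2024, Theorem 2.1), and using (2) gives
$$\mathrm{OCE}_u^\star=\sup_{b\in[0,\bar b]}\{b+V_1^\star(s_1,b)\}.\tag{4}$$

## 3 Optimistic Oracle with Budget Relabeling

The learner is given classes $\mathcal F_1,\dots,\mathcal F_H$, each containing at most $N$ functions. We put $\mathcal F=\prod_{h\le H}\mathcal F_h$ and $\mathcal F_{H+1}=\{f_{H+1}\}$.

**Assumption 3.1 (Completeness).** There is a known $\zeta\in[0,1/H]$ such that, for each $h$ and $f_{h+1}\in\mathcal F_{h+1}$, some $g\in\mathcal F_h$ satisfies $\|g-\mathcal T_hf_{h+1}\|_\infty\le\zeta$.

The case $\zeta=0$ is Assumption 3.4 of Wang et al. (2024). We make no counterpart of their Assumption 3.5 on discrete returns.

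**Why the oracle must change.** GOLF checks a function only at budgets that were visited, and this can cause linear regret. Take $H=1$ and two actions that pay $1/2$ and $0$. Choose $N-1$ distinct budgets in $[0,1]$. Let $\mathcal F_1$ contain $Q^\star$ and, for each chosen budget, a copy of $Q^\star$ that assigns value $1$ to the bad action at that budget. Each copy has zero empirical loss until its own budget is tried. Optimism then plays the bad action in each of the first $N-1$ rounds, although $\mathsf{Cov}=2$.

The remedy uses the fact that the law of $(r_h,s_{h+1})$ given $(s_h,a_h)$ does not depend on the budget. One transition is thus a valid sample at every budget, and we can compare two functions where they differ most.

Write $x=(s,a)$, $f_h(x,b)=f_h(s,b,a)$ and $\mathcal I=[-1,\bar b]$. For each pair $f_h,g\in\mathcal F_h$ bounded on $\mathcal I$, and each $x$, fix a budget $c=c_{f_h,g}(x)\in\mathcal I$ with
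$$|f_h(x,c)-g(x,c)|\ge\tfrac12\sup_{b\in\mathcal I}|f_h(x,b)-g(x,b)|.\tag{5}$$
Let $(x,r,s')$ be the transition at step $h$ of episode $i$. With $c=c_{f_h,g}(x)$ and $Y=V_{h+1}^f(s',c-r)$, define the relabeled excess loss
$$X_h^i(f,g)=(f_h(x,c)-Y)^2-(g(x,c)-Y)^2.$$

> **Algorithm 1: Optimism with budget relabeling**
>
> Set $\beta=32L_u^2\log(2HN^2/\delta)+2K\zeta^2$. Delete from $\mathcal F_h$ every function whose absolute value exceeds $L_u+(H+1-h)\zeta$ somewhere on $\mathcal S\times\mathcal I\times\mathcal A$.
>
> For $k=1,\dots,K$:
> 1. Let $\mathcal F^k=\{f\in\mathcal F:\sum_{i<k}X_h^i(f,g)\le\beta\text{ for all }h\text{ and all }g\in\mathcal F_h\}$.
> 2. Choose $(f^k,\hat b_k)\in\mathcal F^k\times[0,\bar b]$ maximizing $b+V_1^f(s_1,b)$ to within $1/K$.
> 3. Execute $\pi^k$, the greedy policy of $f^k$ started from budget $\hat b_k$. If $\mathcal F^k$ is empty, act arbitrarily.

Step 2 is the budget rule of Wang et al. (2024), restricted to $[0,\bar b]$. The new ingredient is the version space in Step 1.

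**Theorem 3.2 (Main result).** *Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_{\rm OCE}(K)\le10H\sqrt{\beta\,\mathsf{Cov}\,K\log(eK)}.$$
*For $\zeta=0$ this is $O\big(L_uH\sqrt{\mathsf{Cov}\,K\log(2HN/\delta)\log(eK)}\big)$.*

The theorem also covers infinite complete classes. A sup-norm $\zeta$-net of such a class satisfies Assumption 3.1. Taking $\zeta=\min\{1/H,K^{-1/2}\}$ gives the same rate, with $N$ the size of the net.

### 3.1 Bounds for Exogenous Block MDPs

In an Ex-BMDP (Efroni et al., 2022), each observation is emitted from a latent pair $(z^{\rm en},z^{\rm ex})$ and determines that pair. The endogenous part is a controlled chain on a finite set $\mathcal Z^{\rm en}$. The exogenous part is an uncontrolled chain of any size, and the two make independent transitions. As in Wang et al. (2024, Definition 3.3), rewards may depend on the whole state.

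Ex-BMDPs satisfy $\mathsf{Cov}\le|\mathcal Z^{\rm en}||\mathcal A|$ (Xie et al., 2023, Proposition 5). Low-rank MDPs of rank $d$ satisfy $\mathsf{Cov}\le d|\mathcal A|$ (Huang et al., 2023, Proposition 3).

**Corollary 3.3.** *In an Ex-BMDP satisfying Assumption 3.1 with $\zeta=0$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_{\rm OCE}(K)\le\widetilde O\Big(L_uH\sqrt{|\mathcal Z^{\rm en}||\mathcal A|K\log(N/\delta)}\Big).$$
*The same holds in low-rank MDPs with $d$ in place of $|\mathcal Z^{\rm en}|$.*

Since $L_u\le V_u^{\max}$ and $\max_h|\mathcal F_h|\le|\mathcal F|$, this improves (1) by at least $\sqrt{|\mathcal B|}$. It also applies when $\mathcal B$ is infinite.

### 3.2 Proof for Main Result (Theorem 3.2)

The operator $\mathcal T_h$ maps functions on budgets $\mathcal I$ to functions on $\mathcal I$ and does not increase the sup norm. Also $|f_{H+1}|\le L_u$ on $\mathcal I$. Hence Assumption 3.1 still holds after the deletion step, and all remaining functions are bounded by $2L_u$ on $\mathcal I$.

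Choose $\tilde f\in\mathcal F$ backwards in $h$ so that $\|\tilde f_h-\mathcal T_h\tilde f_{h+1}\|_\infty\le\zeta$. Then $\|\tilde f_1-Q_1^\star\|_\infty\le H\zeta$. Write $d_h^i=d_h^{\pi^i}$, and define the worst Bellman error over budgets,
$$e_h^f(x)=\sup_{b\in\mathcal I}|f_h(x,b)-\mathcal T_hf_{h+1}(x,b)|\le4L_u.$$
This function depends only on the original state and action.

**Lemma 3.4.** *With probability at least $1-\delta$, for all $k\le K$ we have $\tilde f\in\mathcal F^k$, and*
$$\sum_{i<k}\mathbb E_{x\sim d_h^i}[e_h^f(x)^2]\le73\beta\qquad\text{for all }f\in\mathcal F^k\text{ and all }h.$$

*Proof.* Let $\eta=1/(32L_u^2)$ and $\iota=\log(2HN^2/\delta)$. Fix $h,f_h,f_{h+1},g$, and write $X^i=X_h^i(f,g)$. Let $\xi(x)$ and $\xi'(x)$ be the values of $f_h-\mathcal T_hf_{h+1}$ and $g-\mathcal T_hf_{h+1}$ at $(x,c_{f_h,g}(x))$.

Condition on the earlier episodes and on $x$. The relabeled budget is then fixed, so $X^i$ has mean $\xi^2-\xi'^2$. It is affine in $Y\in[-2L_u,2L_u]$, so it lies in an interval of length $8L_u|\xi-\xi'|$. Hoeffding's lemma gives
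$$\mathbb E[e^{\pm\eta X^i}\mid x]\le\exp\Big(\pm\eta(\xi^2-\xi'^2)+\frac\eta2(\xi^2+\xi'^2)\Big).\tag{6}$$
We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

First take $f=\tilde f$ and any $g$. Then $|\xi|\le\zeta$, so (6) gives $\mathbb E[e^{\eta X^i}\mid x]\le e^{3\eta\zeta^2/2}$. Except with probability $e^{-\iota}$, for all $k\le K$,
$$\sum_{i<k}X^i\le\iota/\eta+\tfrac32K\zeta^2\le\beta.$$

Next take any $(f_h,f_{h+1})$, and let $g$ be given by Assumption 3.1, so that $|\xi'|\le\zeta$. Since $\eta\xi^2/2\le1$, we have $e^{-\eta\xi^2/2}\le1-\eta\xi^2/4$. Averaging (6) over $x$ gives
$$\mathbb E[e^{-\eta X^i}\mid\text{earlier episodes}]\le\exp\Big(\tfrac32\eta\zeta^2-\tfrac\eta4\mathbb E_{d_h^i}[\xi^2]\Big).$$
Except with probability $e^{-\iota}$, for all $k\le K$,
$$\tfrac14\sum_{i<k}\mathbb E_{d_h^i}[\xi^2]\le\sum_{i<k}X^i+\beta.$$
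If $f\in\mathcal F^k$, the right side is at most $2\beta$. By (5), $e_h^f\le2|\xi-\xi'|+\zeta\le2|\xi|+3\zeta$. Therefore
$$\sum_{i<k}\mathbb E_{d_h^i}[(e_h^f)^2]\le8\cdot8\beta+18K\zeta^2\le73\beta.$$
A union bound over at most $HN+HN^2$ events completes the proof. ∎

*Proof of Theorem 3.2.* Work on the event of Lemma 3.4, and write $e_h^k=e_h^{f^k}$. By (4) and $\tilde f\in\mathcal F^k$,
$$\mathrm{OCE}_u^\star\le\hat b_k+V_1^{f^k}(s_1,\hat b_k)+H\zeta+1/K.$$
Also $\mathrm{OCE}_u(\pi^k)\ge\hat b_k+\mathbb E_{\pi^k}[u(-b_{H+1})]$. Since $\pi^k$ is greedy, the Bellman errors telescope:
$$V_1^{f^k}(s_1,\hat b_k)-\mathbb E_{\pi^k}[u(-b_{H+1})]=\sum_h\mathbb E_{\pi^k}\big[(f_h^k-\mathcal T_hf_{h+1}^k)(x_h,b_h)\big].$$
Every $b_h$ lies in $\mathcal I$, so
$$\mathrm{Reg}_{\rm OCE}(K)\le\sum_h\sum_k\mathbb E_{d_h^k}[e_h^k]+HK\zeta+1.\tag{7}$$

No budget appears in (7), so the potential argument of Xie et al. (2023) applies in the original MDP. We give it in full. Fix $h$ and put $D^k=\sum_{i\le k}d_h^i$. Lemma 3.4 and $16L_u^2\le\beta$ give $\sum_xD^k(x)e_h^k(x)^2\le74\beta$. By Cauchy–Schwarz, with $0/0=0$,
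$$\sum_k\mathbb E_{d_h^k}[e_h^k]\le\sqrt{74\beta K}\,\Big(\sum_x\sum_k\frac{d_h^k(x)^2}{D^k(x)}\Big)^{1/2}.$$
For each $x$, let $\mu=\sup_\pi d_h^\pi(x)$. Then
$$\sum_k\frac{d_h^k(x)^2}{D^k(x)}\le\sum_kd_h^k(x)\min\Big\{1,\frac\mu{D^k(x)}\Big\}\le\int_0^{K\mu}\min\{1,\mu/t\}\,dt=\mu\log(eK).$$
Summing over $x$ gives at most $\mathsf{Cov}\log(eK)$. Substitute into (7) and use $HK\zeta+1\le H\sqrt{\beta K}$ and $\mathsf{Cov}\ge1$. ∎

**Computational complexity.** Like GOLF, Algorithm 1 optimizes over a version space. We make no claim of computational efficiency.

## 4 Lower Bounds

We now show that the rate in Theorem 3.2 cannot be improved. Fix $C\ge4$ and $p=2^{-G}$ for an integer $G\ge8$. Put $\ell=\lceil\log_2(CH/p)\rceil+2$, and suppose that
$$H>\ell,\qquad N\ge2^\ell,\qquad K\ge H^2C\log_2(N)/p^4.\tag{8}$$
Note that $\ell=O(\log K)$.

**Theorem 4.1.** *There is a universal $c>0$ such that the following holds for every utility under (8). In each case there are a family of MDPs and a class $\mathcal F$ with $|\mathcal F_h|\le N$ that satisfies Assumption 3.1 with $\zeta=0$ for every member.*

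*(a) The members have $\mathsf{Cov}\le C$, and every learner has, on some member,*
$$\mathbb E\,\mathrm{Reg}_{\rm OCE}(K)\ge c\,\ell^{-3/2}\,\lambda_u(p)\,H\sqrt{CK\log N}.$$

*(b) Let $C=SA$ for integers $S\ge4$ and $A\ge3$. The members are Ex-BMDPs with $|\mathcal Z^{\rm en}|\le S$ and $|\mathcal A|=A$, and every learner has, on some member,*
$$\mathbb E\,\mathrm{Reg}_{\rm OCE}(K)\ge c\,\ell^{-1}\,\lambda_u(p)\sqrt{HSAK\log N}.$$

The proof is in Appendix A. By Lemma 2.1, we can fix $p$, depending only on $u$, so that $\lambda_u(p)\ge L_u/2$. Part (a) and Theorem 3.2 with $\delta=1/K$ then show that, in the range (8), the minimax regret under coverability is
$$\widetilde\Theta\big(L_uH\sqrt{\mathsf{Cov}\,K\log N}\big).$$

For CVaR, $\lambda_u(p)=1/\tau$ whenever $p\le\tau$. Part (b) therefore gives Ex-BMDPs with four endogenous states, three actions and $H,\log N=O(\log(2/\tau))$ in which the regret is $\Omega(\sqrt K/\tau)$ for large $K$. The tabular rate $\sqrt{K/\tau}$ does not extend to this setting.

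## 5 Meta-Algorithm with Second-Order Oracles

The constant does improve when the oracle adapts to variance. Recall the optimistic meta-algorithm of Wang et al. (2024). In round $k$, the oracle reports a function $\hat V_k$ on $[0,1]$. The learner picks $\hat b_k\in\arg\max_b\{b+\hat V_k(b)\}$, and the oracle's policy is run from that budget. Call the resulting policy $\pi^k$, and let $Z_k$ be the return of a fresh roll-out of it.

**Definition 5.1 (Second-order oracle).** The oracle is second-order with constants $C_1,C_2$ and slacks $\varepsilon_k$ if:

1. (Optimism) $\hat V_k(b)\ge V_1^\star(s_1,b)-\varepsilon_k$ for all $k$ and $b$.
2. (Regret) $\sum_k\big(\hat V_k(\hat b_k)-\mathbb E[u(Z_k-\hat b_k)]\big)\le\sqrt{C_1\sum_k\mathrm{Var}(u(Z_k-\hat b_k))}+V_u^{\max}C_2$.

For CVaR, the second condition is Assumption D.10 of Wang et al. (2024), in the form used in their proof and by Chen (2026).

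**Theorem 5.2.** *For every utility, the meta-algorithm with a second-order oracle satisfies*
$$\mathrm{Reg}_{\rm OCE}(K)\le7\sigma_u\sqrt{C_1K}+2V_u^{\max}(C_1+C_2)+2\sum_k\varepsilon_k.$$
*Conversely, for all large $K$, every learner has expected regret at least $\sigma_u\sqrt K/32$ on some two-armed Bernoulli bandit.*

For CVaR this recovers Chen's bound up to constants. For entropic risk it lowers the leading factor from about $e^\gamma/\gamma$ to about $e^{\gamma/2}/\gamma$. The main step shows that a budget can produce a large variance only if it is far from optimal in value.

**Lemma 5.3.** *For every random variable $Z\in[0,1]$ and every $b\in[0,1]$,*
$$\mathrm{Var}(u(Z-b))\le12\sigma_u^2+2V_u^{\max}\big(\mathrm{OCE}_u(Z)-b-\mathbb E[u(Z-b)]\big).$$

The lemma and the converse in Theorem 5.2 are proved in Appendix B.

*Proof of the upper bound in Theorem 5.2.* Let $\Gamma_k=\mathrm{OCE}_u^\star-\hat b_k-\mathbb E[u(Z_k-\hat b_k)]$ and $\Gamma=\sum_k\Gamma_k$. Then $\mathrm{Reg}_{\rm OCE}(K)\le\Gamma$. By (4), optimism and the choice of $\hat b_k$,
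$$\Gamma_k\le\hat V_k(\hat b_k)-\mathbb E[u(Z_k-\hat b_k)]+\varepsilon_k.$$
Lemma 5.3 bounds the $k$-th variance by $12\sigma_u^2+2V_u^{\max}\Gamma_k$. Hence
$$\Gamma\le\sigma_u\sqrt{12C_1K}+\sqrt{2V_u^{\max}C_1\Gamma}+V_u^{\max}C_2+\sum_k\varepsilon_k.$$
The second term is at most $\Gamma/2+V_u^{\max}C_1$. Rearranging proves the claim. ∎

## 6 Conclusion

Under completeness and coverability, the budget adds no exploration cost to OCE RL. The minimax regret is the risk-neutral rate multiplied by $L_u$, up to logarithms. With a second-order oracle, the multiplier falls to $\sigma_u$.

Two questions about Ex-BMDPs remain open. Our upper and lower bounds there differ by $\sqrt H$. Our hard instances also use rewards that depend on the exogenous state, so a smaller utility constant may be possible when rewards are purely endogenous.

## References

- M. Andrychowicz et al. Hindsight experience replay. NeurIPS, 2017.
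- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Computing, 2002.
- N. Bäuerle, J. Ott. Markov decision processes with average-value-at-risk criteria. Math. Methods of Operations Research, 2011.
- A. Ben-Tal, M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. Mathematical Finance, 2007.
- Yu Chen, X. Zhang, S. Wang, L. Huang. Provable risk-sensitive distributional reinforcement learning with general function approximation. arXiv:2402.18159, 2024.
- Yuanlong Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
- Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. ICLR, 2022.
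- A. Huang, J. Chen, N. Jiang. Reinforcement learning in low-rank MDPs with density features. ICML, 2023.
- C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
- B. Á. Pires et al. Optimizing return distributions with distributional dynamic programming. 2025.
- H. Wang, B. Lyu, Z. Dai, S. Gao, D. Zhang, S. Qiu. Provably efficient risk-sensitive offline reinforcement learning via optimized certainty equivalents. arXiv:2610.21870, 2026.
- K. Wang, N. Kallus, W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. ICML, 2023.
- K. Wang, D. Liang, N. Kallus, W. Sun. A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. arXiv:2403.06323, 2024.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
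- Y. Zhao et al. Provably efficient CVaR RL in low-rank MDPs. ICLR, 2024.

# Appendices

## A Proofs for Lower Bounds

### A.1 A Common Testing Argument

Both constructions have returns in $\{0,1\}$ and contain $J$ blocks of $n$ *arms*. An arm is a state-action pair after which the process is absorbed with no further reward. Instances are indexed by $\theta\in[n]^J$ and differ only in the rewards of the arms. Arm $(j,i)$ pays $1$ with probability $\frac12+\epsilon\mathbf 1\{i=\theta_j\}$.

Let $q_{ji}(\pi)$ be the probability that $\pi$ pulls arm $(j,i)$. It does not depend on $\theta$. With $q=p/J$, we require:

- **(P1)** $q_{ji}(\pi)\le q$ for all $\pi,j,i$.
- **(P2)** Every policy earns $1$ without pulling an arm with probability at most $1-p$.
- **(P3)** For each $\theta$, some policy pulls each arm $(j,\theta_j)$ with probability $q$, and otherwise earns $1$.

**Lemma A.1.** *Suppose (P1)–(P3) hold, $n\ge200$ and $K\ge Jn/p^3$. With $\epsilon=\frac1{40}\sqrt{n/(qK)}$ and $\theta$ uniform, every learner has expected regret at least $\lambda_u(p)\sqrt{JnpK}/160$.*

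*Proof.* Note that $\epsilon\le p/40$. Let $F(\pi)=\Pr(Z(\pi)=0)$, so that $\mathrm{OCE}_u(\pi)=\varphi_u(F(\pi))$. By (P3), the value $F^\star=p(\frac12-\epsilon)$ is attainable.

Let $Q(\pi)=\sum_{j,i}q_{ji}(\pi)$. By (P2), the probability of earning $0$ without a pull is at least $(p-Q(\pi))_+$. Hence
$$F(\pi)-F^\star\ge\tfrac12|Q(\pi)-p|+\epsilon\sum_j\big(q-q_{j\theta_j}(\pi)\big).$$
Both terms are nonnegative, the second by (P1).

Put $\Delta_k=\min\{F(\pi^k)-F^\star,\,p/2\}$. Since $F^\star+\Delta_k\le p$ and $\varphi_u$ is convex and nonincreasing, the regret of round $k$ is at least $\lambda_u(p)\Delta_k$. Moreover,
$$\Delta_k\ge\epsilon\sum_j\big(q-q_{j\theta_j}(\pi^k)\big),\qquad Q(\pi^k)\le2p+2\Delta_k/p.\tag{9}$$
The second inequality holds because $Q(\pi^k)>2p$ forces $\Delta_k=p/2$.

It suffices to show that $\mathbb E\sum_k\Delta_k\ge\epsilon pK/4$. Suppose not. Let $U_{ji}=\sum_kq_{ji}(\pi^k)$ and $U_j=\sum_iU_{ji}$. By (9), $\mathbb E\sum_jU_j\le3pK$. For a uniformly random block $j$, Markov's inequality gives $\Pr(U_j>12qK)\le\frac14$.

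Now fix $j$ and the other coordinates of $\theta$. Stop the learner just before it executes a policy that would take the running value of $U_j$ above $12qK$. Let $P_i$ be the law of the stopped interaction when $\theta_j=i$. Let $P_0$ be its law when every arm of block $j$ has mean $\frac12$. Since $\mathrm{kl}(\frac12,\frac12+\epsilon)\le4\epsilon^2$, the chain rule gives
$$\sum_i\mathrm{KL}(P_0\|P_i)\le4\epsilon^2\cdot12qK=\frac{48n}{1600}.$$
The events $E_i=\{U_j\le12qK,\ U_{ji}\ge qK/2\}$ are determined by the stopped interaction, and at most $24$ of them hold at once. By Pinsker's and Jensen's inequalities,
$$\frac1n\sum_iP_i(E_i)\le\frac{24}n+\sqrt{\frac{24}{1600}}\le\frac14.$$
Thus $U_{j\theta_j}<qK/2$ with probability at least $\frac12$ over $j$, $\theta$ and the interaction. The first part of (9) now gives $\mathbb E\sum_k\Delta_k\ge\epsilon JqK/4=\epsilon pK/4$, a contradiction. ∎

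### A.2 Proof of Theorem 4.1

After step $1$, divide the horizon into $T=\lfloor(H-1)/\ell\rfloor$ stages of length $\ell$. Any leftover steps carry no reward. Assign $m=\lfloor\log_2(N)/\ell\rfloor$ blocks to each stage, so that $J=Tm$. By (8), $T\ge H/(4\ell)$ and $m\ge\log_2(N)/(2\ell)$.

Both constructions will have $200\le n\le CH/p\le2^\ell$. Thus (8) implies $K\ge Jn/p^3$.

**Construction (a).** There are two actions. Let $n$ be the largest power of two not exceeding $CT/(2p)$.

With probability $1-p$, the first transition leads to a state that pays $1$ and then moves to an absorbing state. Otherwise it leads to a uniformly random block $j$. The process waits there until the stage of $j$ begins. It then enters a binary tree, in which $\log_2n$ successive actions select one of $n$ arms, the last action being the pull. Properties (P1)–(P3) are immediate.

At any step, at most $m$ trees are active. Each has at most $n$ state-action pairs at that step, and each pair has visitation probability at most $p/J$. The probabilities of all other states do not depend on the policy. Therefore
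$$\mathsf{Cov}\le2+mnp/J\le2+C/2\le C.$$
Since $Jnp\ge T^2mC/4$, Lemma A.1 gives the bound in (a).

**Construction (b).** The observation is the latent pair itself. The exogenous chain draws a uniform block $j$ at the first transition. At steps $2,\dots,G+1$ of the stage of $j$, it draws independent fair bits $y_1,\dots,y_G$, one per step. It remembers everything it has drawn.

Let $2^D$ be the largest power of two not exceeding $S-2$. The endogenous chain starts in a waiting state and has the same dynamics in every stage:

1. At the first step of the stage, a waiting agent either waits through the stage or submits a binary guess. The endogenous state stores the latest guess.
2. At each of the next $G$ steps, the agent either *cashes out* and is absorbed, or continues. Continuing submits a new guess, except at the last of these steps, where it leads to the root of a binary tree of depth $D$.
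3. The agent descends the tree. At a leaf it takes one of $A$ actions and is absorbed.

Surplus actions duplicate existing ones. A stage uses $G+D+2\le\ell$ steps and at most $2^D+2\le S$ endogenous states per step. These dynamics do not depend on the exogenous state, so this is an Ex-BMDP.

All rewards are zero outside the stage of $j$. Within it, cashing out pays $1$ exactly when the stored guess equals the newly drawn bit. The actions at the leaves are the arms of block $j$, indexed by the string $y$, the leaf and the action. Hence $n=2^{G+D}A\in[SA/(4p),\,SA/p]$.

- (P1) holds because each arm requires one value of $(j,y)$, which has probability $p/J$.
- (P2) holds because each guess precedes its bit. Fill in any guesses that were not made by $0$. With probability $2^{-G}=p$ all guesses are wrong, and then no cash-out pays.
- For (P3), the agent enters at the stage of $j$ and guesses the complement of the string specified by $\theta_j$. It cashes out at the first correct guess. If there is none, $y$ equals that string and the agent pulls arm $(j,\theta_j)$.

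Since $Jnp\ge TmSA/4$, Lemma A.1 gives the bound in (b).

**The function class.** In both constructions, let $\mathcal F_h=\{Q_h^{\star,\theta}:\theta\in[n]^J\}$.

Returns-to-go are binary and $u$ is nondecreasing. So at every budget, the optimal value of a state is determined by the largest attainable probability of earning $1$. For a block whose stage has not begun, or is just beginning, this probability does not depend on $\theta$, by symmetry among the arms. After the step at which its arms are pulled, a block yields no reward.

It follows that $Q_h^{\star,\theta}$ depends only on the $m$ coordinates of $\theta$ belonging to the current stage. Thus $|\mathcal F_h|\le n^m\le N$.

It also follows that $V_{h+1}^{\star,\theta}$ does not depend on $\theta$ when $h$ is a step at which arms are pulled. At such a step, $\mathcal T_h^\theta Q_{h+1}^{\star,\theta'}=Q_h^{\star,\theta}$. At every other step the operator does not depend on $\theta$, so $\mathcal T_h^\theta Q_{h+1}^{\star,\theta'}=Q_h^{\star,\theta'}$. Hence $\mathcal F$ is exactly complete for every instance. ∎

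## B Proofs for Second-Order Oracles

### B.1 Proof of Lemma 5.3

Write $M=V_u^{\max}$ and $\nu=4\sigma_u^2\ge1$. For $b,z\in[0,1]$, define
$$w_b(z)=b+u(z-b),\qquad\alpha(b)=w_b(1),\qquad\rho(b)=-w_b(0).$$
The function $\alpha$ is nonnegative, concave, nondecreasing and $1$-Lipschitz. The function $\rho$ is convex and nondecreasing, with $\rho(0)=0$ and $\rho\le M$. In this notation, $\varphi_u(p)=\max_b\{(1-p)\alpha(b)-p\rho(b)\}$.

**Step 1.** We claim that for $0\le c\le t\le1$,
$$\rho(c)\rho(t)\big(\alpha(t)-\alpha(c)\big)\le\nu\big(\rho(t)-\rho(c)\big).\tag{10}$$
We may assume $\rho(c)>0$. Take $b\in(c,t)$ at which both functions are differentiable. By convexity, $\rho'(b)\ge\rho(b)>0$. We show that $\rho^2\alpha'\le\nu\rho'$ at $b$. This is trivial if $\alpha'=0$, and otherwise there are two cases.

- If $\rho'\le\alpha'$, then $\rho\le\rho'\le1$, so $\rho^2\alpha'\le\rho'\le\nu\rho'$.
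- If $\rho'>\alpha'>0$, put $p=\alpha'/(\alpha'+\rho')\ge\alpha'/(2\rho')$. Then $b$ is a stationary point, and hence a maximizer, of the concave function $(1-p)\alpha-p\rho$. By (3), $\lambda_u(p)\ge\alpha+\rho\ge\rho$. Thus $\sigma_u^2\ge p\rho^2\ge\rho^2\alpha'/(2\rho')$.

Both functions are absolutely continuous. Integrating $\alpha'\le\nu\rho'/\rho^2$ over $[c,t]$ proves (10).

**Step 2.** Given $b$, let $b'$ be the smallest point of $[0,b]$ with $\alpha(b)-\alpha(b')\le\nu/M$. Let $D(z)=w_{b'}(z)-w_b(z)$. We claim that
$$w_b(z)^2\le3\nu+2MD(z)\qquad\text{for all }z\in[0,1].\tag{11}$$
By concavity of $u$, the function $D$ is nonincreasing. So $D(z)\ge D(1)\ge-\nu/M$, and the right side of (11) is at least $1$. There are three cases.

- If $w_b(z)\ge0$, then $w_b(z)\le z\le1$, and (11) holds.
- If $w_b(z)<0$ and $z\ge b'$, then $w_{b'}(z)\ge0$. Thus $D(z)\ge|w_b(z)|$, and $w_b(z)^2\le MD(z)$.
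- If $w_b(z)<0$ and $z<b'$, then $b'>0$, so $\alpha(b)-\alpha(b')=\nu/M$ by continuity. Put $t=b-z$ and $c=b'-z$. Then $w_b(z)=z-\rho(t)$ and $D(z)=\rho(t)-\rho(c)$. Concavity gives $\alpha(t)-\alpha(c)\ge\nu/M$, so (10) yields $\rho(c)\rho(t)\le MD(z)$. Hence
$$w_b(z)^2\le\rho(t)^2=\rho(c)\rho(t)+\rho(t)D(z)\le2MD(z).$$

Finally, $\mathrm{Var}(u(Z-b))\le\mathbb E[w_b(Z)^2]$ and $\mathbb E[w_{b'}(Z)]\le\mathrm{OCE}_u(Z)$. Taking expectations in (11) proves the lemma. ∎

### B.2 Proof of the Converse in Theorem 5.2

Choose $p$ with $\sqrt p\,\lambda_u(p)\ge\sigma_u/2$, and let $K\ge1/p$. Put $\epsilon=\frac14\sqrt{p/K}\le p/4$. Consider two arms that return $0$ with probabilities $p/2$ and $p/2-\epsilon$, in a uniformly random order.

The KL divergence between the two orders is at most $8\epsilon^2/p$ per round, and so at most $\frac12$ in total. By Pinsker's inequality, the total variation distance is at most $\frac12$. In each round the learner therefore plays the worse arm with average probability at least $\frac14$.

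A policy that plays the worse arm with probability $y$ has regret at least $\lambda_u(p)\epsilon y$, by convexity of $\varphi_u$. The expected regret is thus at least $\lambda_u(p)\epsilon K/4\ge\sigma_u\sqrt K/32$. ∎
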